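# Sharp Regret Rates for Greedy Linear Contextual Bandits with Diverse Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the exploration-free greedy algorithm has logarithmic regret in stochastic linear contextual bandits with more than two arms. There are $K\ge3$ arms with separate parameters in $\mathbb R^d$, and the context density is bounded below near the origin. We show that the expected regret is $O(\log T)$ for all parameters in general position if and only if $d\ge 2K-4$. For $K\ge5$ and $K-1\le d<2K-4$, the expected regret is $\Theta(T^{2-d/(K-2)})$, even though the regret is $O(\log T)$ almost surely. As a by-product, appending features that are pure noise can reduce the expected regret from polynomial to logarithmic.

## 1 Introduction

In treatment selection, lending and recommendation, a decision maker is often unwilling to give an individual an option that currently looks inferior. The natural policy is then greedy: fit one regression per action and take the action with the best prediction. This policy is competitive in experiments (Bietti et al., 2021), and the usual explanation is that diverse contexts do the exploring.

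For two arms, Bastani et al. (2021) proved that diversity gives greedy an expected regret of $O(\log T)$, which is the optimal order (Goldenshluger and Zeevi, 2013). For more arms, they showed only that greedy succeeds with some probability. Other analyses with arm-specific parameters need a warm start that already makes the estimates accurate (Kannan et al., 2018; Sivakumar et al., 2020). These works leave open how many arms greedy can handle at the logarithmic rate, and what its rate is otherwise.

Our starting point is an idea of Wu, Yang and Shen (2020). The contexts under which an arm is optimal span $\mathbb R^d$, so exploiting the arm reveals its whole parameter. They use optimism to ensure that every arm gets exploited. Without optimism, an arm is pulled only while its estimate is a vertex of the convex hull of all the estimates.

This suggests a geometric obstacle. Suppose that $K-1$ arms are well estimated, and that the last estimate lands at distance $\varepsilon$ from the simplex they span. The simplex has dimension $k=K-2$ and codimension $m=d-k$. One expects this accident to have probability $\varepsilon^m$ and to last $\varepsilon^{-k}$ rounds. We prove that these two exponents determine the regret.

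We make three contributions. First, we identify $d\ge2K-4$ as the exact condition for logarithmic expected regret. Second, for $K\ge5$ we determine the regret below this threshold up to a constant factor. Third, we prove a sharp bound on the probability that an adaptively sampled least-squares estimate comes close to a fixed affine subspace while it is still inaccurate. This bound takes over the role of optimism.

## 2 Problem Formulation

Each arm $a\in[K]$, $K\ge3$, has an unknown parameter $\theta_a\in\mathbb R^d$. At time $t$, the learner sees $x_t\in\mathbb R^d$, pulls $a_t$, and observes $y_t=x_t\cdot\theta_{a_t}+\eta_t$. The contexts $x_t$ and noises $\eta_t$ are mutually independent, with densities $f$ and $g$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** There are $c_0,C_0>0$ and $r_0\in(0,1]$ such that the following hold.

1. **Light tails:** $f(x)\le C_0e^{-c_0|x|^2}$, $g(s)\le C_0e^{-c_0s^2}$ and $\mathbb E\eta_t=0$.
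2. **Diverse contexts:** $f\ge c_0$ on $\mathbb B:=\{|x|\le r_0\}$.
3. **Full-support noise:** $g$ is bounded away from zero on bounded sets.
4. **General position:** any $\min(K,d+1)$ of the points $0,\theta_1,\dots,\theta_K$ are affinely independent.

Assumptions 1.1 and 1.2 cover nondegenerate Gaussian contexts and uniform contexts on a bounded neighborhood of the origin. They imply the covariate diversity and margin conditions of Bastani et al. (2021), and that $\eta_t$ is $\sigma$-subgaussian for some $\sigma$. Assumption 1.3 is used only for lower bounds. Assumption 1.4 holds for almost every parameter.

The regret is
$$R_T:=\sum_{t=1}^T\ell_t,\qquad \ell_t:=\max_a x_t\cdot\theta_a-x_t\cdot\theta_{a_t}.$$
Throughout, $k:=K-2$ and $m:=d-k$. The symbols $\mathbb P_t,\mathbb E_t$ condition on the first $t-1$ rounds. Positive constants $c,C$ may change from line to line. They may depend on the instance and the algorithm's parameters, but never on $T$.

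## 3 Algorithm

Fix any $\lambda>0$ and any positive multiple $t_0$ of $K$. Define
$$V_t(a):=\lambda I+\sum_{s<t,\,a_s=a}x_sx_s^\top,\qquad \hat\theta_t(a):=V_t(a)^{-1}\sum_{s<t,\,a_s=a}x_sy_s .$$

> **Algorithm 1 (Greedy).** For $t\le t_0$, pull the arms in turn. For $t>t_0$, pull $a_t=\arg\max_a x_t\cdot\hat\theta_t(a)$, breaking ties by index.

One initial pull per arm is allowed. Put
$$e_t(a):=\hat\theta_t(a)-\theta_a,\qquad U_t(a):=e_t(a)^\top V_t(a)e_t(a),$$
$$S_t(a):=V_t(a)e_t(a)=-\lambda\theta_a+\sum_{s<t,\,a_s=a}x_s\eta_s .$$
Let $\xi_t:=x_t\cdot e_t(a_t)$ and $w_t:=x_t^\top V_t(a_t)^{-1}x_t$. We use the following classical recursion (Lai and Wei, 1982), verified in Appendix A.

**Proposition 1.** *If $a_t=a$, then*
$$\hat\theta_{t+1}(a)=\hat\theta_t(a)+\frac{\eta_t-\xi_t}{1+w_t}V_t(a)^{-1}x_t,\qquad U_{t+1}(a)=U_t(a)+\frac{2\eta_t\xi_t-\xi_t^2+\eta_t^2w_t}{1+w_t}.$$
*For all $t$ and $a$, $\sum_{s<t,\,a_s=a}w_s/(1+w_s)\le d\log(\operatorname{tr}V_t(a)/\lambda)$.*

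**Remark:** The recursion gives the squared prediction errors $\xi_t^2$ a logarithmic budget. Errors on arms that are not pulled use none of this budget, and they are the main difficulty.

## 4 Analysis: Upper Bounds

**Theorem 1.** *Under Assumption 1, if $3\le K\le d+1$, then for all $T\ge2$,*
$$\mathbb E R_T\le\begin{cases}C\log T,& d\ge2K-4,\\ C\,T^{2-d/(K-2)},& d<2K-4.\end{cases}$$
*In both cases, $R_T=O(\log T)$ almost surely.*

The two-armed guarantee therefore extends to $d/2+2$ arms, with no requirement that the initial estimates be accurate.

### 4.1 Sketch of the Proof of Theorem 1

Appendix B contains the full proof. Call an arm *good* if its estimation error is at most a small constant, and *bad* otherwise. Rounds in which all arms are good cost $O(\log T)$ in total. The other rounds are controlled in three steps.

**Pulls of bad arms.** A constant fraction of these pulls have a large prediction error, however rarely they occur. Hence they are few, and good arms are left to learn from their own regions. An arm that has been good for long enough stays good.

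**Bad frames.** If an arm is bad somewhere in the frame $(T/2,T]$, then it was bad in most earlier rounds and was seldom pulled. Its estimate must have come within about $T^{-1/\max(k,2)}$ of the affine hull of the other true parameters.

**Near misses.** A bad estimate comes within $\varepsilon$ of that hull with probability $O(\varepsilon^m)$. One update moves an estimate along a line, so we build up this exponent over several updates. A change of measure combines it with the concentration bounds without logarithmic loss.

**Remark:** We take the frames and the meta-contexts of Lemma 1 from Wu, Yang and Shen (2020). Neither is used by the algorithm.

## 5 Analysis: Lower Bounds

For the converse, we place one initial estimate near the simplex spanned by the other parameters. The errors of the other arms decay like $t^{-1/2}$, which gives the misplaced arm a chance of order $t^{-k/2}$ to be pulled at time $t$. These chances are summable when $K\ge5$. Appendix C gives the proof.

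**Theorem 2.** *Under Assumption 1, the following hold for all large $T$.*

1. *If $5\le K\le d+1$, then $\mathbb P(R_T\ge cT)\ge cT^{-m/k}$. In particular, $\mathbb ER_T\ge cT^{2-d/(K-2)}$.*
2. *If $(K,d)=(4,3)$ and each $\theta_a$ is replaced by $M\theta_a$ with $M\ge1$, then $\mathbb ER_T\ge c_MT^{1/2-C/M^2}$, where $C$ does not depend on $M$.*
3. *If $K\ge d+2$, then $\mathbb ER_T\ge cT$.*

## 6 Consequences

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Fix $K\ge3$, $d\ge1$, and densities satisfying Assumptions 1.1–1.3. Greedy has expected regret $O(\log T)$ at every parameter in general position if and only if $d\ge2K-4$. If $K\ge5$ and $K-1\le d<2K-4$, then at every such parameter,*
$$\mathbb ER_T=\Theta\big(T^{2-d/(K-2)}\big).$$

For example, with six arms:

| $d$ | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|
| $\mathbb ER_T$ | $\Theta(T^{3/4})$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/4})$ | $O(\log T)$ |

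No fixed warm start changes these rates. Irrelevant features do.

**Corollary 2.** *Under Assumption 1, let $K\ge5$ and $K-1\le d<2K-4$. Append to each context $j$ independent standard Gaussian coordinates that do not affect the rewards. The expected regret becomes $\Theta(T^{2-(d+j)/(K-2)})$ if $d+j<2K-4$, and $O(\log T)$ otherwise.*

*Proof.* The enlarged contexts and the parameters $(\theta_a,0)$ satisfy Assumption 1 in dimension $d+j$. ∎

## 7 Related Work

The closest work is Bastani et al. (2021), which uses the same reward model. Besides the results described in Section 1, it shows that covariate diversity alone does not suffice for three arms. Theorem 2(3) is the corresponding failure in general dimension. Their Greedy-First algorithm restores logarithmic regret by switching to explicit exploration.

Kannan et al. (2018) and Sivakumar et al. (2020) allow smoothed adversarial contexts. With arm-specific parameters, they obtain high-probability $\tilde O(\sqrt T)$ bounds after an instance-dependent warm start. Raghavan et al. (2018) and Kim and Oh (2024) study a parameter shared by all arms, so that every pull is informative about every arm. Slivkins et al. (2025) characterize the success of greedy for finite reward classes and extend their result to infinite classes under a margin. In the finite case their alternatives are logarithmic and linear regret. Corollary 1 exhibits a family of rates between the two.

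For algorithms that explore, Wu, Yang and Shen (2020), Hao et al. (2020) and Papini et al. (2021) show that spanning optimal features give sublogarithmic or bounded regret when there is a reward gap. Our contexts have no such gap.

## 8 Conclusions

Context diversity gives greedy logarithmic expected regret for up to $d/2+2$ arms. Beyond that point, rare near misses produce polynomial regret with an explicit exponent.

Our constants are instance dependent, and we do not treat degenerate parameters or models with an intercept. For $(K,d)=(4,3)$, we show that $1/2$ is the supremum of the regret exponents, but we do not determine the exponent of each instance.

## References

- H. Bastani, M. Bayati and K. Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67(3).
- A. Bietti, A. Agarwal and J. Langford (2021). A contextual bandit bake-off. *JMLR* 22.
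- A. Goldenshluger and A. Zeevi (2013). A linear response bandit problem. *Stochastic Systems* 3(1).
- B. Hao, T. Lattimore and C. Szepesvári (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- S.-J. Kim and M. Oh (2024). Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*.
- T. L. Lai and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10(1).
- M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric and M. Pirotta (2021). Leveraging good representations in linear contextual bandits. *ICML*.
- M. Raghavan, A. Slivkins, J. W. Vaughan and Z. S. Wu (2018). The externalities of exploration and how data diversity helps exploitation. *COLT*.
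- V. Sivakumar, Z. S. Wu and A. Banerjee (2020). Structured linear contextual bandits: A sharp and geometric smoothed analysis. *ICML*.
- A. Slivkins, Y. Xu and S. Zuo (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.
- W. Wu, J. Yang and C. Shen (2020). Stochastic linear contextual bandits with diverse contexts. *AISTATS*.

---

# Supplementary Material

## A Proof of Proposition 1

A pull replaces $(V,S)$ by $(V+xx^\top,S+x\eta)$. Substitute
$$(V+xx^\top)^{-1}=V^{-1}-\frac{V^{-1}xx^\top V^{-1}}{1+w}$$
into $e=V^{-1}S$ and $U=S^\top V^{-1}S$, and use $x^\top V^{-1}S=\xi$. This gives both recursions. The pull multiplies $\det V$ by $1+w$, and $w/(1+w)\le\log(1+w)$, which gives the last claim. ∎

## B Proof of Theorem 1

### B.1 Geometry of the Greedy Decisions

A *cone* is a measurable set closed under positive scaling. By polar coordinates, every cone $W$ satisfies
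$$c\operatorname{vol}(W\cap\mathbb B)\le\mathbb P(x_t\in W)\le\mathbb E\big[e^{c_0|x_t|^2/2}\mathbf 1\{x_t\in W\}\big]\le C\operatorname{vol}(W\cap\mathbb B).\tag{1}$$
Given the past, the contexts that select an arm form a cone. An updated estimate has no atoms, so after time $t_0$ the estimates are almost surely distinct and ties have probability zero.

**Lemma 1 (meta-contexts).** *Let $J$ be a set of at least two arms whose parameters are the vertices of a polytope. There are $\delta_0,p\in(0,1)$ and disjoint closed balls $D_{b,i}\subset\mathbb B$, $b\in J$, $i\in[d]$, each of probability at least $2p$, such that:*

1. *$x\cdot(\theta_b-\theta_{b'})\ge3\delta_0$ for $x\in D_{b,i}$ and $b'\in J\setminus\{b\}$;*
2. *$\sum_{i}v_iv_i^\top\succeq cI$ whenever $v_i\in D_{b,i}$ for all $i$.*

*Proof.* The interior points of $\mathbb B$ at which $b$ is strictly best in $J$ form a nonempty open set. Choose a basis in it, and take small balls around the basis vectors. ∎

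For the rest of Appendix B, $K\le d+1$, and we take $J=[K]$. By affine independence, we can fix $\delta\in(0,\delta_0]$ such that any points $v_a$ with $|v_a-\theta_a|\le\delta$ satisfy
$$\operatorname{dist}(v_a,\operatorname{aff}\{v_b:b\ne a\})\ge2\delta,\qquad \Big|\sum_a\beta_av_a\Big|\ge c\sum_a|\beta_a|\ \text{ if }\sum_a\beta_a=0.\tag{2}$$
Define the good arms $G_t:=\{a:|e_t(a)|\le\delta\}$ and the bad arms $B_t:=[K]\setminus G_t$. Let
$$q_t:=\mathbb P_t(a_t\in B_t),\qquad h_t(a):=\mathbb E_t\big[\mathbf 1\{a_t=a,\ x_t\in\mathbb B\}\min(\xi_t^2,1)\big].$$

**Lemma 2.** *Let $t>t_0$, $a\in B_t$ and $G_t\neq\emptyset$. If $\hat\theta_t(a)$ is at distance $\rho>0$ from $\operatorname{conv}\hat\theta_t(G_t)$, then $q_t\ge c_1\min(1,\rho)^{|G_t|-1}$ for a constant $c_1>0$.*

*Proof.* Let $o$ be the nearest point of the hull, and write $\hat\theta_t(a)=o+\rho\nu$. For $b\in G_t$ we have $\nu\cdot(o-\hat\theta_t(b))\ge0$. Thus, if $x=s\nu+v$ with $s>0$ and $v\perp\nu$,
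$$x\cdot(\hat\theta_t(a)-\hat\theta_t(b))\ge s\rho+v\cdot(o-\hat\theta_t(b)).$$
The vectors $o-\hat\theta_t(b)$ have norm at most $C$. Their projections onto $\nu^\perp$ span a space of dimension at most $|G_t|-1$. If the component of $v$ in that space is shorter than $s\rho/C$, then $a$ beats every good arm. Apply (1) to this cone. ∎

Fix $0<q_0<\min(p,c_1\delta^k)$. Call round $t$ *quiet* if $t>t_0$ and $q_t\le q_0$. By Lemma 2, in a quiet round with $B_t\ne\emptyset$, we have $|G_t|\ge2$ and every bad estimate is within $\delta$ of $\operatorname{conv}\hat\theta_t(G_t)$.

Let $W_t$ be the cone of contexts that select a bad arm. Let $\mathcal N_t$ be the normal space of $\operatorname{aff}\hat\theta_t(G_t)$.

**Lemma 3.** *If $t$ is quiet and $B_t\ne\emptyset$, then for all measurable $\varphi\ge0$ and $R\ge r_0$,*
$$\int_{W_t\cap\{|x|\le R\}}\varphi\,dx\le CR^dq_t\sup_{u\in\mathcal N_t^\perp}\int_{v\in\mathcal N_t,\ |u+v|\le R}\varphi(u+v)\,dv .$$

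*Proof.* Up to a null set, $W_t$ is the union over $a\in B_t$ of the cones $W^a$ on which $a$ strictly beats every good arm. For $v\in\mathcal N_t$, the number $v\cdot(\hat\theta_t(a)-\hat\theta_t(b))$ does not depend on $b\in G_t$. Hence $W^a$ is stable under adding vectors from a half-space of $\mathcal N_t$.

Let $X$ be the projection of $W^a\cap\{|x|\le R\}$ onto $\mathcal N_t^\perp$. Above each point of $X$, the set $W^a\cap\{|x|\le2R\}$ contains a translate of a half-ball of $\mathcal N_t$ of radius $r_0$. Fubini's theorem and (1) give $\operatorname{vol}(X)\le CR^dq_t$. Integrate $\varphi$ over the fibres above $X$, and sum over $a$. ∎

**Lemma 4.** *For $t>t_0$, $q_t\le C\sum_{a\in B_t}h_t(a)$. If $t$ is quiet and $b\in G_t$, then*
$$\mathbb P_t(a_t=b,\ x_t\in D_{b,i})\ge p\ \text{ for all }i,\qquad |e_t(b)|^2\le Ch_t(b).$$

*Proof.* For the first claim, assume $B_t\ne\emptyset$. Let $X_s$ be the set of $x\in\mathbb B$ with $|x\cdot e_t(a)|\le s$ for some $a\in B_t$. We show that $\operatorname{vol}(W_t\cap X_s)\le Csq_t$.

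If $t$ is not quiet, this follows from $|e_t(a)|>\delta$ and $q_t>q_0$. If $t$ is quiet and $a\in B_t$, then $\theta_a$ is at least $2\delta$ from $\operatorname{aff}\hat\theta_t(G_t)$ by (2), while $\hat\theta_t(a)$ is within $\delta$ of it. So the component of $e_t(a)$ in $\mathcal N_t$ has norm at least $\delta$, and Lemma 3 with $R=r_0$ gives the bound.

Since $\operatorname{vol}(W_t\cap\mathbb B)\ge cq_t$, for a small constant $s$ the set $(W_t\cap\mathbb B)\setminus X_s$ has probability at least $cq_t$. On this set a bad arm is pulled and $|\xi_t|>s$. This proves the first claim.

On $D_{b,i}$, a good arm $b$ beats all other good arms. It is therefore pulled there with probability at least $2p-q_t\ge p$. By Lemma 1(2),
$$h_t(b)\ge p\sum_i\min_{x\in D_{b,i}}(x\cdot e_t(b))^2\ge c|e_t(b)|^2.\qquad∎$$

### B.2 Bound the Pulls of Bad Arms

Fix $T$. For each arm $a$ and each $i\in[d]$, put $I_s=\mathbf 1\{a_s=a\}$ and consider the following increments $\alpha_s$:

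- (A1) $\gamma I_s\big(2\eta_s\xi_s-\xi_s^2/2+(\eta_s^2-C)w_s\big)/(1+w_s)$;
- (A2) $h_s(a)/2-I_s\mathbf 1\{x_s\in\mathbb B\}\min(\xi_s^2,1)$;
- (A3) $\mathbb P_s(a_s=a,\ x_s\in D_{a,i})/2-I_s\mathbf 1\{x_s\in D_{a,i}\}$;
- (A4) $\gamma I_s(1+|x_s|^2)-C\,\mathbb P_s(a_s=a)$;
- (A5) $\pm\gamma T^{-1/2}I_s\eta_sx_{s,i}-C/T$.

For a small constant $\gamma$ and a large constant $C$, each satisfies
$$\mathbb E_se^{\alpha_s}\le1,\qquad \alpha_s\le C+\tfrac{c_0}2(|x_s|^2+\eta_s^2).\tag{3}$$
To check (A1), condition on $x_s$ and put $v=1/(1+w_s)$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\,e^{\gamma(2\eta\xi v+\eta^2(1-v))}\le e^{4\sigma^2\gamma^2\xi^2v^2}\big(\mathbb Ee^{2\gamma\eta^2}\big)^{(1-v)/2}\le e^{\gamma\xi^2v/2+\gamma C(1-v)} .$$
Also $2\eta\xi-\xi^2/2\le2\eta^2$. For (A2) and (A3), use $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ for $Y\in[0,1]$. For (A4), use (1). For (A5), use $e^y\le1+y+y^2e^{|y|}$.

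Let $Z=Z_T$ be one plus the largest partial sum $\sum_{s\le t}\alpha_s$, over $0\le t\le T$ and over these finitely many sequences. Call a law $Q\ll\mathbb P$ of the first $T$ rounds *tame* if, given the past, each $(x_s,\eta_s)$ has density at most $C_2e^{-c_0(|x|^2+\eta^2)/2}$. Here $C_2$ is a sufficiently large fixed constant.

**Lemma 5.** *For every event $F$ of the first $T$ rounds and every $z\ge1$,*
$$\mathbb P(F,\ Z\ge z)\le Ce^{-z}\sup_{Q\text{ tame}}Q(F).$$
*In particular, $\mathbb P(Z\ge z)\le Ce^{-z}$.*

*Proof.* Fix one sequence, and let $\tau$ be the first time its sum reaches $z-1$. Define
$$\frac{dQ}{d\mathbb P}=\prod_{s\le\min(\tau,T)}\big(e^{\alpha_s}+1-\mathbb E_se^{\alpha_s}\big).$$
Each factor has conditional mean one and lies between $e^{\alpha_s}$ and $1+e^{\alpha_s}$. By (3), $Q$ is tame. On $\{\tau\le T\}$, its density is at least $e^{z-1}$. Sum over the sequences. ∎

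Let $N_t(a)$ be the number of pulls of $a$ before $t$. Let $n_t(a)$ be the number of quiet rounds $s<t$ with $a\in G_s$.

**Lemma 6.** *Almost surely, for all $a$ and $t\le T$:*

1. *$\sum_{s\le T}q_s\le CZ$, so at most $CZ$ rounds are not quiet;*
2. *$\lambda_{\min}(V_t(a))\ge cn_t(a)-CZ$ and $N_t(a)+\operatorname{tr}V_t(a)\le C(n_t(a)+Z)$;*
3. *$U_t(a)+\sum_{s\le t}h_s(a)\le C(Z+\log(1+n_t(a)))$ and $|S_t(a)|\le CZ\sqrt T$;*
4. *if $a\in B_t$, then $n_t(a)\le CZ$.*

*Proof.* Write $\bar q=\sum_{s\le T}q_s$. At most $t_0+\bar q/q_0$ rounds are not quiet. Hence
$$\sum_{s<t}\mathbb P_s(a_s=a)\le n_t(a)+t_0+C\bar q,$$
and (A4) gives $N_t(a)+\operatorname{tr}V_t(a)\le C(Z+\bar q+n_t(a))$.

By (A3) and Lemma 4, arm $a$ has at least $pn_t(a)/2-Z$ pulls in each $D_{a,i}$. Lemma 1(2) then gives the eigenvalue bound. The bound on $S_t(a)$ follows from (A5).

Proposition 1 and (A1) give
$$U_t(a)+\frac12\sum_{s<t}\frac{I_s\xi_s^2}{1+w_s}\le C\big(Z+\log(\operatorname{tr}V_t(a)/\lambda)\big).$$
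We have $w_s\le1/\lambda$ on $\mathbb B$, and $h_t(a)\le1$. So (A2) yields
$$U_t(a)+\sum_{s\le t}h_s(a)\le C\big(Z+\log(1+\bar q+n_t(a))\big).\tag{4}$$
If $a\in B_t$, then $U_t(a)\ge\delta^2(cn_t(a)-CZ)$. Together with (4), this gives $n_t(a)\le C(Z+\log(1+\bar q))$.

Apply (4) to each arm at the last time $t\le T$ at which it is bad, if there is one. Lemma 4 gives $\bar q\le C(Z+\log(1+\bar q))$, so $\bar q\le CZ$. Substituting this bound proves the remaining claims. ∎

### B.3 Bound the Probability of a Near Miss

Let $H_a:=\operatorname{aff}\{\theta_b:b\ne a\}$, which has codimension $m\ge1$. Let $\rho_t(a):=\operatorname{dist}(\hat\theta_t(a),H_a)$.

**Lemma 7.** *For every arm $a$, tame $Q$, $z\ge1$ and $\varepsilon>0$,*
$$Q\big(Z\le z,\ \text{and } a\in B_t,\ \rho_t(a)\le\varepsilon\text{ for some }t\le T\big)\le Cz^C\varepsilon^m .$$

*Proof.* Write $\rho_s=\rho_s(a)$, and let $\lesssim$ hide factors $Cz^C$. The quantities $q_s$ and $Z$ remain the functions of the history defined under $\mathbb P$. Since $Q\ll\mathbb P$, Lemma 6 holds $Q$-almost surely.

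*Step 1: localization.* Put $\Lambda=Cz$ with $C$ large, and $\kappa=c/\Lambda$ with $c$ small. Call round $s$ *thin* if it is quiet, $a\in B_s$, and all good arms have error at most $\kappa$. Let $\pi_s=q_s$ in thin rounds and $\pi_s=1$ otherwise.

On the event in the lemma, $\sum_{s\le t}\pi_s\le C_3z^3$ for a constant $C_3$. Indeed, Lemma 6 bounds by $Cz$ each of the following: the sum of the $q_s$, the number of rounds that are not quiet, and the number of quiet rounds up to $t$ in which $a$ is good. In any other round that is not thin, some good arm $b$ has error above $\kappa$, so
$$\kappa^2(cn_s(b)-Cz)\le C\big(z+\log(1+n_s(b))\big).$$
This forces $n_s(b)\le Cz^3$, and each such round increases $n_s(b)$.

Let $\tau$ be the first $s$ at which
$$s>T,\qquad\text{or}\quad \max(\operatorname{tr}V_s(a),U_s(a))>\Lambda,\qquad\text{or}\quad\sum_{u\le s}\pi_u>C_3z^3 .$$
The event $\{s<\tau\}$ is known before round $s$. By Lemma 6, the event in the lemma implies $\tau>t$. It therefore suffices to bound
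$$\Phi(\varepsilon):=Q(\rho^*\le\varepsilon),\qquad \rho^*:=\min_{s<\tau}\rho_s .$$

*Step 2: one update.* Put $\mu=m-\frac12$. We claim that on $\{s<\tau\}$,
$$Q\big(a_s=a,\ |x_s|^2\le\Lambda,\ \rho_{s+1}\le\varepsilon\ \big|\ \text{past}\big)\lesssim\pi_s\,\varepsilon^m\max(\rho_s,\varepsilon)^{-\mu}.\tag{5}$$
Let $\Pi$ be the orthogonal projector onto the normal space $\mathcal N$ of $H_a$, and write $V=V_s(a)$. Fix a context $x$ with $|x|^2\le\Lambda$ that selects $a$. For any $b\ne a$, put
$$\omega=\Pi(\hat\theta_s(a)-\theta_b),\qquad y=\Pi V^{-1}x,\qquad r=\frac{\eta-\xi}{1+w}.$$
Then $\rho_s=|\omega|$ and $\rho_{s+1}=|\omega+ry|$. Since $|\xi|,w\lesssim1$, the finite measure $e^{-c_0\eta^2/2}d\eta$ is $\lesssim(1+|r|)^{-1/2}dr$. The values of $r$ with $|\omega+ry|\le\varepsilon$ form an interval of length at most $2\varepsilon/|y|$.

- If $\rho_s<2\varepsilon$, the interval has measure $\lesssim\min(1,\varepsilon/|y|)\le(\varepsilon/|y|)^{1/2}$. Set $\Gamma=\mathcal N$.
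- If $\rho_s\ge2\varepsilon$, its points satisfy $|r|\ge\rho_s/(2|y|)$. The interval is empty unless $y$ lies in $\Gamma=\{\sin\angle(y,\omega)\le\varepsilon/\rho_s\}$, a double cone of solid angle at most $C(\varepsilon/\rho_s)^{m-1}$.

In both cases the integral over $\eta$ is $\lesssim\psi(y)$, where
$$\psi(y):=\frac{\varepsilon\,\mathbf 1\{y\in\Gamma,\ |y|\le\sqrt\Lambda/\lambda\}}{\max(\rho_s,\varepsilon)^{1/2}|y|^{1/2}},\qquad \int_{\mathcal N}\psi\,dy\lesssim\varepsilon^m\max(\rho_s,\varepsilon)^{-\mu}.$$

It remains to integrate over $x$. For $y\in\mathcal N$ we have $|V^{-1}y|\ge|y|/\Lambda$. So $\Pi V^{-1}:\mathbb R^d\to\mathcal N$ has $m$ singular values at least $1/\Lambda$, and a change of variables gives
$$\int_{|x|^2\le\Lambda}\psi(\Pi V^{-1}x)\,dx\lesssim\int_{\mathcal N}\psi\,dy .$$
This proves (5) when $s$ is not thin.

Suppose $s$ is thin. By (2), a unit vector in $\mathcal N_s^\perp$ has the form $\sum_{b\in G_s}\beta_b\hat\theta_s(b)$ with $\sum\beta_b=0$ and $\sum|\beta_b|\le C$. Since $a\notin G_s$, every $y\in\mathcal N$ is orthogonal to $\sum\beta_b\theta_b$. The component of $y$ in $\mathcal N_s^\perp$ therefore has norm at most $C\kappa|y|$. Writing $\Pi_s$ for the projector onto $\mathcal N_s$, we get
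$$y\cdot\Pi_sV^{-1}y\ge\frac{|y|^2}{\Lambda}-\frac{C\kappa|y|^2}{\lambda}\ge\frac{|y|^2}{2\Lambda}.$$
Thus the restriction of $\Pi V^{-1}$ to $\mathcal N_s$ has $m$ singular values at least $1/(2\Lambda)$. The same change of variables applies on every translate of $\mathcal N_s$. Pulling $a$ requires $x\in W_s$, so Lemma 3 with $R=\sqrt\Lambda$ supplies the factor $q_s$. This proves (5).

*Step 3: iteration.* By Assumption 1.4, $\rho_1=\operatorname{dist}(0,H_a)$ is a positive constant. All bounds below are trivial for $\varepsilon\ge\rho_1$, so let $\varepsilon<\rho_1$. If $\rho^*\le\varepsilon$, then some $s$ with $s+1<\tau$ has $a_s=a$ and $\rho_{s+1}\le\varepsilon$. For this $s$, $|x_s|^2\le\operatorname{tr}V_{s+1}(a)\le\Lambda$. Summing (5) over $s<\tau$ gives
$$\Phi(\varepsilon)\lesssim\varepsilon^m\,\mathbb E_Q\max(\rho^*,\varepsilon)^{-\mu}=\mu\,\varepsilon^m\int_\varepsilon^\infty u^{-\mu-1}\Phi(u)\,du.\tag{6}$$
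Call $\beta\ge0$ admissible if $\Phi(u)\lesssim u^\beta$ for all $u>0$. By (6), an admissible $\beta<\mu$ makes $\beta+\frac12$ admissible. By (6) and $\Phi\le1$, an admissible $\beta>\mu$ makes $m$ admissible.

Now $0$ is admissible, hence so is $\frac12$, and hence so is $\frac14$ because $\Phi\le1$. We obtain in turn $\frac14,\frac34,\dots,m-\frac14$, and finally $m$. The number of steps depends only on $m$, so the hidden factor remains polynomial in $z$. ∎

### B.4 Bound the Probability of a Bad Frame

Let $\mathcal A_T$ be the event that $B_t\ne\emptyset$ for some $t\in(T/2,T]$. Put $\bar k=\max(k,2)$.

**Lemma 8.** $\mathbb P(\mathcal A_T)\le CT^{-m/\bar k}$.

*Proof.* Suppose that $a$ is bad somewhere in the frame, and that $T\ge C_4Z$ for a large constant $C_4$. From the rounds $s\le T/2$, discard:

- those that are not quiet or have $a\in G_s$, at most $CZ$ by Lemma 6;
- the quiet ones in which some good arm $b$ has $n_s(b)<T/(16K)$, at most $T/16+K$;
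- those with $q_s>CZ/T$, at most $T/16$ by Lemma 6(1), for $C$ large.

Some round $s$ remains. In that round, Lemma 6 gives $\lambda_{\min}(V_s(b))\ge cT$ and $|e_s(b)|\le CZ/\sqrt T$ for all $b\in G_s$. Since $|G_s|-1\le k$, Lemma 2 places $\hat\theta_s(a)$ within $C(Z/T)^{1/k}$ of $\operatorname{conv}\hat\theta_s(G_s)$. Hence
$$a\in B_s\quad\text{and}\quad\rho_s(a)\le CZT^{-1/\bar k}.$$
Split according to $z\le Z<z+1$ for integers $z\ge1$. Lemmas 5 and 7 give
$$\mathbb P(\mathcal A_T)\le Ce^{-T/C_4}+\sum_{z\ge1}Ce^{-z}z^C\,T^{-m/\bar k}\le CT^{-m/\bar k}.\qquad∎$$

One case needs a stronger bound. There, the fluctuations of the good estimates release the bad arm.

**Lemma 9.** *If $(K,d)=(3,2)$, then $\mathbb P(\mathcal A_T)\le CT^{-2}$.*

*Proof.* Let $T$ be large, and let $L$ denote quantities of the form $C(\log T)^C$. Fix an arm $a$, and call the others $b,b'$. Call round $s$ *regular* if it is quiet, $B_s=\{a\}$, and both other arms satisfy $cTI\preceq V_s\preceq CTI$ and $|e_s|\le LT^{-1/2}$. Regularity is known before the round. Define
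$$Y_s=\det\big(\hat\theta_s(b)-\hat\theta_s(a),\ \hat\theta_s(b')-\hat\theta_s(a)\big).$$
In a regular round all three estimates are bounded, and Lemma 2 gives $|Y_s|\le Cq_s$. If $b$ is pulled in such a round, then
$$Y_{s+1}-Y_s=\zeta_s(\eta_s-\xi_s),\qquad \zeta_s=\frac{\det\big(V_s(b)^{-1}x_s,\ \hat\theta_s(b')-\hat\theta_s(a)\big)}{1+w_s}.$$
Define $\zeta_s$ analogously when $b'$ is pulled, and set $\zeta_s=0$ in all other rounds. Then $|\zeta_s|\le C|x_s|/T$.

In a regular round, at least one column of the determinant defining $Y_s$ has length at least $c$. By Lemma 1(2), $|\zeta_s|\ge c/T$ whenever the other good arm is pulled in a suitable one of its meta-contexts. Lemma 4 and the boundedness of $g$ give
$$\mathbb P_s\big(|\zeta_s(\eta_s-\xi_s)|\ge c/T\big)\ge p/2 .$$
Apply the exponential bound used for (A3), the subgaussian bound for $\eta_s$, and a union bound. With probability at least $1-CT^{-2}$, we have $Z\le L$, all $|x_s|\le L$, and every interval $I\subset[1,T]$ satisfies
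$$\sum_{s\in I}\zeta_s^2(\eta_s-\xi_s)^2\ge\frac{c\,\#\{\text{regular }s\in I\}-L}{T^2},\tag{7}$$
$$-\sum_{s\in I}Y_s\zeta_s\eta_s\le CT^{5/4}\sum_{s\in I}Y_s^2\zeta_s^2+LT^{-5/4}.\tag{8}$$

On this event, suppose that $a$ is bad somewhere in $(T/2,T]$. By Lemma 6, all but $L$ rounds $s\le T/2$ are quiet with $B_s=\{a\}$, and $a$ is pulled at most $L$ times by time $T/2$. The same lemma then shows that all but $L$ rounds in $(T/4,T/2]$ are regular. So there is a run of at least $T/L$ regular rounds with no pull of $a$.

On this run, $\sum|Y_s|\le L$. Let $u$ be its first round. Choose $v$ in its second half with $|Y_v|\le L/T$, and set $I=[u,v)$. The good estimates vary by at most $LT^{-1/2}$ on the run, so $|Y_s|\le LT^{-1/2}$ there. Therefore
$$\sum_{I}Y_s^2\zeta_s^2\le LT^{-5/2},\qquad\sum_I|Y_s\zeta_s\xi_s|\le LT^{-3/2}.$$
Using (7) and (8),
$$\frac L{T^2}\ge Y_v^2\ge\sum_I(Y_{s+1}-Y_s)^2+2\sum_IY_s(Y_{s+1}-Y_s)\ge\frac1{LT}-\frac L{T^{5/4}} .$$
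This is impossible for large $T$. A union bound over $a$ completes the proof. ∎

### B.5 Put Everything Together

Suppose $t>t_0$ and $B_t=\emptyset$, and let $\bar e=\max_a|e_t(a)|$. Then $\ell_t\le2\bar e|x_t|$. Moreover, $\ell_t>0$ requires $|x_t\cdot(\theta_a-\theta_b)|\le2\bar e|x_t|$ for some $a\ne b$, and this cone has solid angle at most $C\bar e$. By (1) and Lemma 4,
$$\mathbb E_t\ell_t\le\mathbb E_t[e^{\ell_t}-1]\le C\bar e^2\le C\sum_ah_t(a).\tag{9}$$
In every round, $\mathbb E_t\ell_t\le C$. Lemmas 5 and 6(3) therefore give
$$\mathbb ER_T\le C\log T+C\sum_{t\le T}\mathbb P(\mathcal A_t).$$

If $d\ge2K-4$, then either $m\ge\bar k$ or $(K,d)=(3,2)$. By Lemmas 8 and 9, the sum is $O(\log T)$. If $d<2K-4$, then $K\ge4$ and $m<k=\bar k$. The sum is then $O(T^{1-m/k})$, and $1-m/k=2-d/(K-2)$.

For the almost sure claim, Lemma 8 gives $\sum_j\mathbb P(\mathcal A_{2^j})<\infty$, so eventually $B_t=\emptyset$. Lemma 5 and the Borel–Cantelli lemma give $Z_T\le3\log T$ eventually. Hence $\sum_{t\le T}\sum_ah_t(a)=O(\log T)$. By (9),
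$$\exp\Big(\sum_{t_0<t\le T}\mathbf 1\{B_t=\emptyset\}\Big(\ell_t-C\sum_ah_t(a)\Big)\Big)$$
is a nonnegative supermartingale, and so is almost surely bounded. It follows that $R_T=O(\log T)$ almost surely. ∎

## C Proof of Theorem 2

### C.1 Construct the Trap

Relabel the arms so that $\theta_K$ is a vertex of $\operatorname{conv}\{\theta_a:a\in[K]\}$. Let $P=\operatorname{conv}\{\theta_b:b<K\}$, and let $J$ index its vertices. Its direction space $E$ has dimension $\min(k,d)$. Call the arms outside $J$ *trapped*. If $K\le d+1$, only arm $K$ is trapped.

Choose $o$ and $r>0$ with $o+\{u\in E:|u|\le2r\}\subset P$. Define
$$\mathcal T_\varepsilon=\{o+u+v:\ u\in E,\ |u|\le r,\ v\perp E,\ |v|\le\varepsilon\}.$$
Its volume is $c\varepsilon^{m_+}$, where $m_+=\max(m,0)$.

Let $\bar e_t=\max_{b\in J}|e_t(b)|$, and let $\Pi_E$ be the projector onto $E$. For $\vartheta\in\mathcal T_\varepsilon$,
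$$\max_{b\in J}x\cdot(\hat\theta_t(b)-o)\ge2r|\Pi_Ex|-\bar e_t|x|,\qquad x\cdot(\vartheta-o)\le r|\Pi_Ex|+\varepsilon|x| .$$
While the trapped estimates lie in $\mathcal T_\varepsilon$, a trapped arm can thus be selected only if $r|\Pi_Ex|\le(\bar e_t+\varepsilon)|x|$. Let $\tilde q_t$ be the conditional probability of selecting one. If $K\le d+1$, then (1) gives
$$\tilde q_t\le Cr^{-k}(\bar e_t^{\,k}+\varepsilon^k),\tag{10}$$
where $C$ does not depend on the parameters $\theta_a$. If $K\ge d+2$, then $E=\mathbb R^d$, and $\tilde q_t=0$ whenever $\bar e_t+\varepsilon<r$.

Take the balls $D_{b,i}$ of Lemma 1 for $J$. Add a closed ball $D_0\subset\mathbb B\setminus E^\perp$ on which arm $K$ is strictly best, and reduce $p$ so that $D_0$ also has probability at least $2p$. All these balls are compact and avoid $E^\perp$. We can therefore fix $0<\gamma<\min(\delta_0,r/2)$ such that, whenever the trapped estimates lie in $\mathcal T_\varepsilon$ and $\bar e_t,\varepsilon\le\gamma$:

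- no trapped arm is selected on any of the balls;
- arm $b$ is selected on $D_{b,i}$;
- $\tilde q_t\le1/2$.

Set $\varepsilon=\gamma T^{-1/k}$.

### C.2 Bound the Probability of Entering the Trap

The initial samples of different arms are independent. For one arm, restrict all but its last initial sample to $x\in\mathbb B$ and $|\eta|\le1$. Its estimate and its matrix $V$ are then bounded.

The last sample moves the estimate by $sy$, where $y=V^{-1}x$ and $s=(\eta-\xi)/(1+w)$. On $\{x\in\mathbb B\}$, the vector $y$ has density at least $c$ on a fixed ball about zero. Given such an $x$, the scalar $s$ has density bounded below on any fixed bounded interval. Integrating over $s\in[R,2R]$ with $R$ large shows that the new estimate has density bounded below on any prescribed bounded set.

Thus, with probability at least $c\varepsilon^{m_+}$, the trapped estimates lie in $\mathcal T_\varepsilon$ and $|S_{t_0+1}(b)|\le\lambda\gamma/2$ for all $b\in J$.

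Let $N$ be a large constant, fixed below. In rounds $t_0<t\le N$, require the contexts to cycle through the balls $D_{b,i}$, and require $|\eta_t|\le\lambda\gamma/(2N)$. Then $|S_t(b)|\le\lambda\gamma$ for $b\in J$, and hence $\bar e_t\le\gamma$, through time $N+1$. No trapped arm is pulled in these rounds. Each $b\in J$ has at least $\lfloor(N-t_0)/(Kd)\rfloor$ pulls in each $D_{b,i}$. The whole event has probability at least $c_N\varepsilon^{m_+}$.

### C.3 Bound the Probability of Staying in the Trap

Condition on any such history, and let $T\ge2N$. Let $\tau$ be the first $t>N$ with $\bar e_t>\gamma$. Define a law $\mathbb P'$ under which, for $N<t<\tau$, the context is drawn from $f$ conditioned on selecting an arm of $J$. Everything else is unchanged. Under $\mathbb P'$, the conditional context density is at most $2f$, and each ball has conditional probability at least $2p$.

For $b\in J$, let
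$$X_t(b)=\sum_{N<s<t}\mathbf 1\{a_s=b\}x_s\eta_s .$$
This is a $\mathbb P'$-martingale with $\mathbb E'|X_t(b)|^2\le Ct$. Let $\mathcal E$ be the event that:

- $|X_t(b)|\le t^{3/4}$ for all $b\in J$ and $N<t\le T$;
- for $N\le j\le T-N$, every ball contains at least $pj$ of the first $j$ contexts after time $N$.

Doob's inequality on dyadic blocks bounds the failure probability of the first condition by $CN^{-1/2}$. The Azuma–Hoeffding inequality bounds that of the second by $Ce^{-cN}$. So $\mathbb P'(\mathcal E)\ge3/4$ for large $N$.

On $\mathcal E$, Lemma 1(2) gives $\lambda_{\min}(V_t(b))\ge ct$ for $b\in J$ and $N<t\le\min(\tau,T)$. Here we count the pulls from Appendix C.2 if $t\le2N$, and the later pulls otherwise. The constant $c$ does not depend on $N$ once $N$ is large. Consequently,
$$\bar e_t\le\frac{\lambda\gamma+\max_b|X_t(b)|}{ct}\le Ct^{-1/4}.\tag{11}$$
Fix $N$ large enough that also $CN^{-1/4}\le\gamma$. Then $\tau>T$ on $\mathcal E$. The first inequality in (11) gives $\mathbb E'[\bar e_t^{\,2}\mathbf 1_{\mathcal E}]\le C/t$. For $k\ge3$, the second then gives $\mathbb E'[\bar e_t^{\,k}\mathbf 1_{\mathcal E}]\le Ct^{-5/4}$. By (10),
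$$\mathbb E'\Big[\mathbf 1_{\mathcal E}\sum_{N<t\le T}\tilde q_t\Big]\le A_T:=\begin{cases}Cr^{-2}(1+\log T),&(4=K\le d+1),\\ C,&(5\le K\le d+1\text{ or }K\ge d+2).\end{cases}$$

### C.4 Put Everything Together

By Markov's inequality, $\mathcal E\cap\{\sum_{N<t\le T}\tilde q_t\le4A_T\}$ has $\mathbb P'$-probability at least $1/2$. On its paths, no trapped arm is pulled in $(N,T]$, and the likelihood ratio of the original law to $\mathbb P'$ is
$$\prod_{N<t\le T}(1-\tilde q_t)\ge e^{-8A_T}.$$
At least $p(T-N)$ of these rounds have $x_t\in D_0$, and each costs at least a constant because arm $K$ is not pulled. Combining this with Appendix C.2,
$$\mathbb P(R_T\ge cT)\ge c\,T^{-m_+/k}e^{-8A_T}.$$
Claims 1 and 3 follow.

For claim 2, $m=1$ and $k=2$. Scaling the parameters by $M\ge1$ replaces $r$ by $Mr$. The balls, $p$, $\gamma$, and the constants in (10) and (11) can be kept unchanged. Thus $8A_T\le CM^{-2}(1+\log T)$ with $C$ independent of $M$, and $\mathbb ER_T\ge c_MT^{1/2-C/M^2}$. ∎
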